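# Deep Clustering without Spurious Local Optima based on Symmetric InfoNCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

End-to-end deep clustering trains a probability vector for each data point so that positive pairs agree. Known guarantees concern global optimizers, whereas training finds local ones. We show that the symmetric InfoNCE of Zhang et al. (2023) has exponentially many wrong local maximizers, even with perfect positive pairs. We then show that one abstention output and three polynomial terms remove all wrong local maximizers.

Take any graph whose clusters have volume ratio below 2 and conductance at most a small constant times the spectral gap, and generate pairs by a random walk. Every second-order stationary point of our objective then recovers every cluster, with relative error of order conductance divided by gap. No constant depends on the number, shape or dimension of the clusters, and local search succeeds in polynomial time from any initialization. When the number of clusters is not given, the ratio 2 is a barrier for all smooth pair objectives with one-hot solutions. For block models with any number of communities, the same analysis reaches the Kesten–Stigum threshold up to a constant factor.

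## 1 Introduction

### 1.1 Background

Deep clustering methods are either sequential or end-to-end. A sequential method, such as SpectralNet (Shaham et al., 2018), learns an embedding and then rounds it. An end-to-end method, such as IMSAT (Hu et al., 2017) or IIC (Ji et al., 2019), optimizes class probabilities directly and reads off the largest one.

Zhang et al. (2023) asked for an end-to-end objective that handles both blob-like clusters and clusters of complex topology, such as concentric rings, without domain knowledge. Their method, MIST, adds a symmetric InfoNCE term to IMSAT. It draws positive pairs from a K-nearest neighbor (K-NN) graph, using either the Euclidean or the geodesic distance.

### 1.2 Our Scenario

We are given a finite dataset, a distribution of positive pairs on it, and an interval containing the cluster volumes. The number of clusters need not be known. We treat the outputs on the dataset as free variables. This isolates the local optima caused by the objective, and it covers networks whose last hidden layer is wide enough (Remark 2).

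### 1.3 Motivation and Goal

On Two-Rings, Zhang et al. (2023) report an accuracy of 71.3% for IMSAT and 93.3% for MIST, with standard deviations of 20.4 and 16.3 points. Such variation between runs suggests that training sometimes stops at a wrong local optimum. Their theory bounds the mutual information at a global maximizer, so it does not address this failure.

There are two basic ways to fail: a cluster can be cut, or two clusters can be merged. Our goal is an objective for which neither happens at any local optimum, for any topology and any number of clusters.

### 1.4 Contributions

1) We propose a regularized symmetric InfoNCE and prove that all of its approximate second-order stationary points recover all clusters (Theorem 1). The tolerated perturbation of the pair distribution is a constant independent of the number of clusters. To our knowledge, this is the first global optimization guarantee of this kind for end-to-end deep clustering.

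2) We show that the hypotheses are needed. The symmetric InfoNCE alone fails (Proposition 1). The bound 2 on the volume ratio and the need for long-range pairs apply to general smooth objectives with one-hot solutions (Theorem 2).

3) We apply the analysis to well-clustered graphs (Corollary 1) and to block models with many communities of unequal sizes (Theorem 3).

Section 2 reviews earlier work. Section 3 presents the objective and its analysis, and Section 4 gives the applications. Proofs are in the appendices.

## 2 Related Works

### 2.1 Guarantees for Clustering Objectives

Wei et al. (2021) and HaoChen et al. (2021) prove that global optimizers of consistency and contrastive losses respect clusters. Local optimizers can behave differently. Bad ones exist for Gaussian mixture likelihoods (Jin et al., 2016) and for contrastive losses (Calder and Lee, 2025). Modularity has an overlap gap in block models (Bhamidi et al., 2026).

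The closest positive results concern two communities. Bandeira et al. (2016) and McRae et al. (2024) show that second-order points of a low-rank relaxation recover a planted bisection. The latter approach the sharp constant, which we do not. For several clusters and nonnegative factors, Xu et al. (2025) observe a benign landscape numerically and adopt it as an assumption. Voss et al. (2016) give a benign rounding step that is applied after computing eigenvectors.

For well-clustered graphs, Peng et al. (2015) analyze spectral and heat-kernel embeddings. Let $\phi$ be the conductance and $\lambda$ the spectral gap. For clusters of comparable volumes and $\phi/\lambda$ below a constant, Macgregor and Sun (2022) bound the total error of spectral clustering by $O(\phi/\lambda)$. Their result needs an approximately global K-means solution. We obtain that order for each cluster and at every local optimum, under a stricter balance condition.

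### 2.2 Ideas Used in the Objective

Diagonal shifts are used to control local optima of quadratic programs on a simplex (Bomze, 1997; Pavan and Pelillo, 2003). Our first-order conditions have the form of the sparsemax map (Martins and Astudillo, 2016). Our penalty on label sizes acts as the resolution parameter of modularity. Lancichinetti and Fortunato (2011) showed that tuning this parameter trades merges against splits, and Theorem 2 is an analogue for general objectives. The parametrization of a simplex by squares is standard; see Levin et al. (2025).

## 3 Proposed Objective and its Theoretical Analysis

### 3.1 Notations

The dataset $\mathcal D$ has $n$ points and is partitioned into clusters $S_1,\dots,S_C$. A positive pair $(X,X')$ is an exchangeable pair of random points of $\mathcal D$. Its marginal is $\mu$, with $\mu_{\min}=\min_x\mu(x)>0$. The volume of $S_k$ is $\pi_k=\mu(S_k)$. Define
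$$
Pf(x)=\mathbb E[f(X')\mid X=x],\qquad \Pi f(x)=\mathbb E[f(X)\mid X\in S_k]\quad(x\in S_k).
$$
Both are self-adjoint on $L^2(\mu)$, and $\|P-\Pi\|$ denotes the operator norm. Pairs with $P=\Pi$ are called *ideal*. The *leakage* is
$$
\beta=\max_k\Pr(X'\notin S_k\mid X\in S_k).
$$
Testing $\Pi-P$ on the indicators $1_{S_k}$ shows that $\beta\le\|P-\Pi\|$.

**Definition 1 (Model).** Let $L\ge C$. An assignment gives each point a probability vector $g(x)=(g_0(x),\dots,g_L(x))$, where label $0$ means abstention. We write $g_j(x)=v_j(x)^2$ with $v(x)$ on the unit sphere. The predicted cluster $\hat S_j$ is the set of points whose largest entry is the $j$-th, with ties broken arbitrarily.

**Definition 2 (Second-order point).** An assignment is a *$\zeta$-second-order point* of an objective if, as a function of $v$ on the product of spheres, the objective has gradient norm at most $\zeta$ and largest Hessian eigenvalue at most $\zeta$. For $\zeta=0$ we say *second-order point*.

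Every local maximizer is a second-order point.

### 3.2 Preliminary

Let $s(x,x')=\sum_{j\ge1}g_j(x)g_j(x')$. The critic of Zhang et al. (2023) is $\log\psi(s)$, where
$$
\psi(s)=\big[1+(1-\alpha)\tau(s-1)\big]_+^{1/(1-\alpha)},
$$
and $\psi(s)=e^{\tau(s-1)}$ for $\alpha=1$. For exchangeable pairs the two directions of InfoNCE coincide. The symmetric InfoNCE is therefore
$$
I_{\rm sym}(g)=\mathbb E\log\psi(s(X,X'))-\mathbb E\log N(X),\qquad N(x)=\sum_y\mu(y)\psi(s(x,y)).
$$

**Proposition 1.** *Let $\tau>0$ and $(1-\alpha)\tau<1$. Suppose that the pairs are ideal and that there are $C$ labels and no abstention. Every one-hot assignment that is constant on each cluster and uses at least two labels is a strict local maximizer of $I_{\rm sym}$.*

The proof is in Appendix A.4. There are $C^C-C$ such assignments, and only $C!$ are correct. These two numbers agree for $C=2$, so experiments with two clusters cannot reveal this failure.

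### 3.3 Regularized Symmetric InfoNCE

With $\bar g_j=\mathbb E g_j(X)$, we maximize
$$
J(g)=\frac1\tau I_{\rm sym}(g)-(\gamma-1)\sum_{j\ge1}\bar g_j^{\,2}-\kappa\sum_{j\ge1}\mathbb E\,g_j(X)^2+2b\sum_{j\ge1}\bar g_j .\tag{1}
$$

The $\gamma$-term lets a label hold one cluster but not two. The $\kappa$-term prevents cuts by making $J$ concave along changes that average to zero in each cluster. It penalizes confidence, whereas the conditional entropy term of MIST rewards it. Abstention lets a cluster remain unlabeled without disturbing the labels of other clusters. The small reward $b$ makes an unused label grow on any such cluster.

### 3.4 Theoretical Analysis

#### 3.4.1 Every Second-Order Point Recovers the Clusters

**Theorem 1.** *Let $0<\pi_-\le\pi_+$ with $\rho=\pi_+/\pi_-<2$, and set $\gamma=(\pi_-^{-1}+\pi_+^{-1})/3$. There are $\epsilon_0,c_0>0$, depending only on $\rho$, with the following property. Let*
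$$
0<\kappa\le\epsilon_0,\qquad 0<(1+|\alpha|)\tau\le\epsilon_0\kappa,\qquad 0<b\le\kappa/L .
$$
*Consider any pair distribution and any partition into $C\le L$ clusters such that*
$$
\pi_-\le\pi_k\le\pi_+\ \text{ for all }k,\qquad \|P-\Pi\|\le\epsilon_0\kappa .
$$
*Then the following hold, after permuting the labels $1,\dots,L$.*

*1) Every second-order point of $J$ satisfies*
$$
\mu\{x: g_k(x)\ne 1_{S_k}(x)\}\le c_0\,\beta\,\pi_k\qquad(k=1,\dots,C).
$$

*2) Every $\zeta$-second-order point with $\zeta\le(b\mu_{\min})^{c_0}$ satisfies $\mu(\hat S_k\triangle S_k)\le c_0\beta\pi_k$ for all $k\le C$.*

The proof is in Appendices A.1–A.3.

If no pair crosses clusters, then $\beta=0$, and the second-order points are exactly the one-hot encodings of the true partition. Surplus labels stay empty, so $C$ is recovered too.

Part 2) is an algorithmic guarantee. From any starting point, the Riemannian trust-region method finds a $\zeta$-second-order point in $O(\zeta^{-3})$ iterations. The constant is polynomial in the range of the objective and in the Lipschitz constants of its gradient and Hessian (Boumal et al., 2019). With $\kappa=\epsilon_0$ and $b=\kappa/L$, the iteration count is polynomial in $L$ and $1/\mu_{\min}$.

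**Remark 1.** Both small terms in Eq. (1) are needed. If $b=0$, abstaining everywhere is a second-order point. If $\|P-\Pi\|$ exceeds $\kappa$ by a constant multiple of $(1+|\alpha|)\tau$, cutting a cluster can give a strict local maximizer. See Appendix A.4.

**Remark 2.** Let a network output $v(x)=Wh(x)/\|Wh(x)\|$, where the hidden features $h(x)$, $x\in\mathcal D$, are linearly independent and $Wh(x)\neq0$. Then $W\mapsto v$ is a submersion. Hence a second-order point in the weights gives a second-order point in $v$, and part 1) applies.

#### 3.4.2 Limits Shared by All Pair Objectives

**Definition 3 (Pair objective).** A pair objective is a real function of the law of $(g(X),g(X'))$ that is twice continuously differentiable in $g$, with gradient continuous in $P$. A one-hot maximizer is *nondegenerate* if moving any point toward any other label decreases the objective to first order.

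Eq. (1) is a pair objective.

**Theorem 2.**

*1) Let $m\ge2$ be an integer and $[\pi_-,\pi_+]=[1/m,2/m]$. No pair objective satisfies conclusion 1) of Theorem 1 for all partitions with volumes in this interval, even for ideal pairs.*

*2) Suppose that, for ideal pairs on two clusters of equal volume, a correct one-hot assignment is a nondegenerate maximizer of a pair objective. Then there is a pair distribution whose graph has two connected components of equal volume, and for which a strict local maximizer cuts both components in half.*

The proof is in Appendix A.5.

Part 1) shows that the condition $\rho<2$ cannot be improved by changing the loss. It concerns objectives that, like ours, are not told the exact number of clusters. Part 2) shows that it is not enough for pairs to connect each cluster; they must also mix within it. This supports the use of long-range geodesic pairs by Zhang et al. (2023).

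## 4 Applications

### 4.1 Clusters of Arbitrary Topology

Take any undirected weighted graph on $\mathcal D$, such as a symmetrized K-NN graph. Let $Q$ be its random walk operator and $\mu$ its normalized degree distribution. Let $\phi$ be the largest conductance of a cluster, that is, the leakage of $Q$. Let $\lambda>0$ be the $(C+1)$-th smallest eigenvalue of $I-Q$.

**Definition 4 (Generative process $\mathcal T_t$).** Draw $X$ from $\mu$, and obtain $X'$ by a Poisson$(t)$ number of random walk steps. Thus $P=e^{-t(I-Q)}$.

**Corollary 1.** *Take the volumes and parameters as in Theorem 1, with $\kappa=\epsilon_0$. There is $c_1$, depending only on $\rho$, such that if*
$$
c_1/\lambda\le t\le 1/(c_1\phi),
$$
*then both conclusions of Theorem 1 hold for $\mathcal T_t$ with $\beta\le t\phi$. In particular, if $\phi\le\lambda/c_1^2$, the choice $t=c_1/\lambda$ gives relative error $O(\phi/\lambda)$ on every cluster.*

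The proof is in Appendix B.1.

The geometry of the clusters enters only through $\phi$ and $\lambda$. Clusters that mix quickly need a few steps, while long thin clusters need more. If the clusters are the connected components of the graph, then $\phi=0$, and every second-order point is exactly correct for all $t\ge c_1/\lambda$. The limit $t\to\infty$ samples $X'$ from the whole component of $X$, which is a reversible counterpart of geodesic pairs.

### 4.2 Block Models with Many Communities

We next consider data in which most pairs may cross clusters. Let $C\ge2$ clusters have sizes $n_k\in[n_*,n^*]$. Join two points independently with probability $p$ inside a cluster and $q<p$ otherwise. From the adjacency matrix $\mathsf A$, form
$$
A=\frac{3}{2(p-q)}\big(\mathsf A-q\mathbf 1\mathbf 1^\top+pI\big).
$$
We use the quadratic counterpart of Eq. (1), with all points weighted equally:
$$
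F(g)=\sum_{j\ge1}\Big[g_j^\top Ag_j-(\mathbf 1^\top g_j)^2-\kappa\, g_j^\top g_j+2b\,\mathbf 1^\top g_j\Big].\tag{2}
$$
Because $F$ uses the edge densities, it needs no bound of 2 on the size ratio.

**Theorem 3.** *There are absolute constants $\epsilon,c_2,c_3>0$ such that the following holds. Let $L\ge C$, $\kappa=\epsilon n_*$, $0<b\le\kappa/L$ and $\Lambda=n_*(p-q)^2/p$. Suppose that*
$$
n_*^2(p-q)^2\ge c_2\,(pn^*+qn+\log n),\qquad \Lambda\ge c_2\log(n/n_*).
$$
*With probability at least $1-1/n-e^{-\Lambda/c_3}$, every second-order point of $F$ equals a one-hot encoding of the true partition at all but $ne^{-\Lambda/c_3}$ points. In particular, recovery is exact if $\Lambda>c_3\log n$.*

The proof is in Appendix B.2.

For equal sizes, $p\le2q$ and average degree at least $\log n$, the hypotheses reduce to
$$
n(p-q)^2\ge c\,C\big(p+(C-1)q\big)
$$
with an absolute constant $c$. This is the Kesten–Stigum condition (Decelle et al., 2011) up to that constant, for every $C$. For equal sizes and $p\le1/2$, the exact recovery condition and the error exponent have the orders known for semidefinite programming (Chen and Xu, 2016; Fei and Chen, 2019).

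## Conclusion

A simple regularization makes every local optimum of the symmetric InfoNCE recover the clusters of a well-clustered, nearly balanced graph, whatever their number and topology. The balance condition and the use of long-range pairs are both necessary in the sense of Theorem 2.

The results are theoretical, and the constants have not been optimized. They concern the full-batch objective without adversarial smoothing, with free outputs or a wide last layer. Narrow networks remain open. So do strongly unbalanced graphs when the number of clusters is known.

# Appendix

## A Proofs for Section 3

### A.1 Optimality Conditions

For a smooth objective $J$, put $G_j(x)=\partial J/\partial g_j(x)$ and $\bar G(x)=\sum_{j\ge0}g_j(x)G_j(x)$. Write $\nabla^2J[D]$ for the second derivative in direction $D$.

On the product of spheres, the gradient has entries $2v_j(G_j-\bar G)$. The Hessian form at a tangent vector $\dot v$ is
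$$
\nabla^2J[2v\odot\dot v]+2\sum_{x,j}\big(G_j(x)-\bar G(x)\big)\dot v_j(x)^2,\tag{3}
$$
where $\odot$ is the entrywise product. Call $D$ a *swap direction* if each $D(x)$ is either $0$ or a difference $\mathbf e_j-\mathbf e_i$ of unit vectors with $g_j(x),g_i(x)>0$.

**Lemma 1.**

*1) At a second-order point, $G_j\le\bar G$, with equality where $g_j>0$. Also $\nabla^2J[D]\le0$ for all swap directions.*

*2) A one-hot assignment with $G_j\le\bar G$ is a second-order point. If the inequality is strict wherever $g_j=0$, it is a strict local maximizer.*

*3) Let $B\ge2$ bound $n$, $L$ and the derivatives of $J$ of orders one to three, and let $(L+1)\zeta^{1/2}\le1/2$. From a $\zeta$-second-order point, form $\tilde g$ by zeroing the entries below $\zeta^{1/2}$ and renormalizing. Then $\tilde g$ satisfies the conditions in 1) up to additive errors $B^{O(1)}\zeta^{1/4}$.*

*Proof.* 1) The gradient vanishes, which gives equality where $v_j\ne0$. Where $v_j(x)=0$, use $\dot v(x)=\mathbf e_j$ in Eq. (3). For a swap direction, use $\dot v=D/(2v)$ on the support of $D$.

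2) At a one-hot point the gradient vanishes and $v\odot\dot v=0$, so Eq. (3) is nonpositive. In the strict case, $J$ decreases to first order along every edge of the product of simplices that leaves this vertex.

3) Put $\theta=\zeta^{1/4}$. If $|v_j(x)|\ge\theta$, the gradient bound gives $|G_j-\bar G|\le\theta^3$. Otherwise, using $\dot v(x)=\mathbf e_j-v_j(x)v(x)$ in Eq. (3) gives $G_j-\bar G\le B^{O(1)}\theta$.

For a swap direction of $\tilde g$, the vector $\dot v=D/(2v)$ has squared norm at most $n/\theta^2$. Hence $\nabla^2J[D]\le(\zeta+2\theta^3)n/\theta^2\le3n\theta$. Passing from $g$ to $\tilde g$ changes all these quantities by at most $B^{O(1)}\theta^2$. ∎

### A.2 Structure of Stable Assignments

This subsection is shared by Theorems 1 and 3. Let $|\cdot|$ be a measure on $\mathcal D$ with positive weights, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Fix $\delta\in(0,1/2]$ and numbers $a_k\in[1+\delta,2-\delta]$. Assume
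$$
L\ge C,\qquad 0<\kappa\le\epsilon\min_k|S_k|,\qquad 0<b\le\kappa/L .
$$
Constants in $O(\cdot)$ depend only on $\delta$, and $\epsilon$ is small enough in terms of $\delta$. For labels $j\ge1$, define
$$
m_{kj}=\langle1_{S_k},g_j\rangle,\qquad w_j=\sum_km_{kj},\qquad u_{kj}=a_km_{kj}-w_j+b .
$$

**Definition 5.** An assignment is *stable* if there are functions $f_j$ and $\nu\ge0$ such that:

- **(S1)** $\kappa g_j=(f_j-\nu)_+$ for $j\ge1$, and $\nu g_0=0$.
- **(S2)** Writing $f_j=u_{kj}+\xi_j$ on $S_k$, we have $\|\xi_j\|\le\epsilon\kappa\|g_j\|$ whenever $w_j\ge b/2$.
- **(S3)** Every swap direction satisfies
$$
\sum_{j\ge1}\Big[\sum_ka_k\langle1_{S_k},D_j\rangle^2-\langle1,D_j\rangle^2-2\kappa\|D_j\|^2\Big]\le\kappa\min_x|\{x\}| .
$$

Fix a stable assignment, and let $T_{kj}=\{x\in S_k:0<g_j(x)<1\}$. Each $x\in T_{kj}$ has another label $i(x)\ge0$ of positive probability. Take $D=\mathbf e_j-\mathbf e_{i(x)}$ on $T_{kj}$ and $D=0$ elsewhere. If $T_{kj}$ is nonempty, (S3) gives $\delta|T_{kj}|^2-4\kappa|T_{kj}|\le\kappa|T_{kj}|$. Therefore
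$$
|T_{kj}|\le5\kappa/\delta,\qquad |\{x\in S_k:g_j(x)>0\}|\le w_j+5\kappa/\delta .\tag{4}
$$

Call a label *active* if $w_j\ge4b/\delta$, and *dormant* otherwise. The dormant labels have total mass at most $4\kappa/\delta$.

The first lemma excludes merges.

**Lemma 2.** *Each active label $j$ has a unique cluster $S_k$, its home, such that*
$$
\tfrac\delta2w_j\le u_{kj}\le w_j,\qquad u_{lj}\le-\tfrac\delta2w_j\ \ (l\ne k),\qquad w_j-m_{kj}\le\tfrac{4\epsilon}{\delta}w_j .
$$
*Moreover, $\|g_j\|^2\le3w_j^2/(w_j+\kappa)$, and the set $N_j=\{x\in S_k:|\xi_j(x)|>\delta w_j/4\}$ has measure $O(\epsilon^2\kappa)$.*

*Proof.* Since $b\le\delta w_j/4$, all $u_{kj}$ are at most $w_j$. By (S1), $0\le\kappa g_j^2\le g_jf_j$ pointwise. Integrating and using (S2) gives
$$
0<\tfrac\kappa2\|g_j\|^2\le\sum_km_{kj}u_{kj}\le w_j^2 .
$$
Together with $\|g_j\|^2\le w_j$, this gives the norm bound. Chebyshev's inequality then bounds $|N_j|$.

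The display also gives a cluster $k$ with $u_{kj}>0$. For $l\neq k$,
$$
u_{lj}<u_{lj}+u_{kj}\le(2-\delta)w_j-2w_j+2b\le-\tfrac\delta2w_j .
$$
Integrating $g_jf_j\ge0$ outside $S_k$ gives
$$
\tfrac\delta2w_j(w_j-m_{kj})\le\epsilon\kappa\|g_j\|^2\le2\epsilon w_j^2 .
$$
Finally, $u_{kj}\ge(1+\delta)m_{kj}-w_j\ge\delta w_j/2$ for small $\epsilon$. ∎

Let $h_k$ be the mass placed in $S_k$ by active labels with a different home. Call $S_k$ *captured* if $h_k>|S_k|/4$. A cluster that is not captured is *found* if it is the home of an active label, and *missed* otherwise.

The next lemma excludes cuts.

**Lemma 3.** *A found cluster $S_k$ is the home of exactly one active label $j$. This label satisfies*
$$
|\{x\in S_k:g_j(x)<1\}|\le h_k+O(\kappa),\qquad w_j\ge|S_k|/2,
$$
*and $\nu\ge\delta|S_k|/16$ on $S_k\setminus N_j$.*

*Proof.* Among the active labels with home $S_k$, let $j$ maximize $u_{kj}$. Call the others secondary.

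*Step 1: secondary labels have total mass $O(\kappa)$.* Let $i$ be secondary. Put $\theta=u_{ki}/u_{kj}\in(0,1]$ and $R=\{x\in S_k:g_j(x)=0<g_i(x)\}$. On $R$ we have $\nu\ge(f_j)_+\ge\theta f_j$, so
$$
\kappa g_i=f_i-\nu\le f_i-\theta f_j=\xi_i-\theta\xi_j .
$$
Lemma 2 gives $\theta\le2w_i/(\delta w_j)$ and $w_j\ge\delta w_i/2$. Hence
$$
\|g_i1_R\|\le\epsilon\big(\|g_i\|+\theta\|g_j\|\big)=O\big(\epsilon w_i/\sqrt{w_i+\kappa}\big).
$$
By Eq. (4), $|R|=O(w_i+\kappa)$. By Cauchy–Schwarz, label $i$ has mass $O(\epsilon w_i)$ on $R$.

At least $w_i/2$ of its mass therefore lies at points of $S_k$ where $g_i$ and $g_j$ are both positive. Those points belong to $T_{kj}$. Summing over $i$, the secondary labels have total mass at most $2|T_{kj}|=O(\kappa)$.

*Step 2: label $j$ fills the cluster.* On $S_k\setminus N_j$ we have $f_j\ge\delta w_j/4>0$. If $g_j=0$ at such a point, then $\nu>0$. So $g_0=0$, and the other labels have total probability one there. Their mass in $S_k$ is at most $h_k+O(\kappa)$, which bounds the measure of these points.

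Adding $N_j$ and $T_{kj}$ proves the first inequality. Since $h_k\le|S_k|/4$, it follows that $w_j\ge|S_k|/2$. On $S_k\setminus N_j$ we then have $\nu\ge f_j-\kappa\ge\delta|S_k|/16$.

*Step 3: there is no secondary label.* Let $i$ be secondary. On $S_k\setminus(N_j\cup N_i)$ we have $f_i\le2w_i=O(\kappa)<\nu$, so $g_i=0$. Thus
$$
m_{ki}\le|N_j\cup N_i|^{1/2}\|g_i\|=O(\epsilon w_i),
$$
which contradicts Lemma 2. ∎

From now on, give each found cluster $S_k$ the label $k$, and call this label found.

**Lemma 4.** *We have*
$$
\sum_{l\ \rm captured}|S_l|\le8\sum_{l\ \rm captured}\ \sum_{k\ \rm found}m_{lk}.
$$

*Proof.* Let $V$ be the left side. Then $V/4\le\sum_{l\ \rm captured}h_l$. Active labels with a captured home have total mass at most $V$ at home. By Lemma 2, their mass away from home is $O(\epsilon V)\le V/8$. Every other active label is found. ∎

The last lemma concerns unused labels. Its estimates are relative to the size of one label, so they lose no factor of $C$.

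**Lemma 5.** *Suppose that no cluster is captured and some cluster is missed. Then there is a dormant label $j$, and $f_j\le0$ at some point. If $\|\xi_j\|\le\epsilon\kappa\|g_j\|$, then $w_j<b$ and*
$$
\sum_{k\ \rm missed}|S_k|\le8\epsilon^2\sum_{k\ \rm found}|N_k|,\qquad w_j\le O(\epsilon C)\,(b-w_j).
$$

*Proof.* By Lemma 3 there are fewer than $C\le L$ active labels, so some label $j$ is dormant.

In a missed cluster $S_k$, the points with $g_0=0$ have measure at most $|S_k|/4+O(\kappa)$. By Eq. (4), the points with $g_0>0$ and $g_j=0$ thus have measure at least $|S_k|/2$. At these points $\nu=0$ and $f_j\le0$, so $(u_{kj})_+\le|\xi_j|$. Under the assumed bound on $\xi_j$,
$$
\sum_{k\ \rm missed}|S_k|\,(u_{kj})_+^2\le2\epsilon^2\kappa^2\|g_j\|^2 .\tag{5}
$$
In particular $g_j\ne0$, since otherwise $u_{kj}=b>0$.

Put $d=(b-w_j)_+$ and $\mathcal N=\sum_{k\ \rm found}|N_k|$. In a found cluster, $u_{kj}\le w_j+b=O(\kappa)$, which is below $\nu$ outside $N_k$. So (S1) gives the pointwise bound
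$$
\kappa g_j\le|\xi_j|+\sum_{k\ \rm missed}(u_{kj})_+1_{S_k}+\sum_{k\ \rm found}(2m_{kj}+d)1_{N_k}.
$$
By Eq. (4) and Cauchy–Schwarz, $m_{kj}^2=O(\kappa)\|g_j1_{S_k}\|^2$. Hence $\sum_{k\ \rm found}m_{kj}^2|N_k|=O(\epsilon^2\kappa^2)\|g_j\|^2$. Taking norms and using Eq. (5),
$$
\kappa\|g_j\|\le O(\epsilon\kappa)\|g_j\|+d\sqrt{\mathcal N},\qquad\text{so}\qquad \kappa\|g_j\|\le2d\sqrt{\mathcal N}.\tag{6}
$$
Thus $d>0$, and $u_{kj}\ge d$ for all $k$. Combining Eqs. (5) and (6) gives the first inequality.

For the second, the support of $g_j$ has measure $O(C\kappa)$, and $\mathcal N=O(\epsilon^2C\kappa)$. Hence $w_j\le O(\sqrt{C\kappa})\|g_j\|=O(\epsilon Cd)$. ∎

### A.3 Proof of Theorem 1

Use the measure $|\cdot|=\gamma\mu$, and set $\delta=(2-\rho)/(1+\rho)$ and $a_k=1/|S_k|$. The choice of $\gamma$ gives $a_k\in[1+\delta,2-\delta]$. Consequently
$$
\tfrac12\le|S_k|\le\tfrac1{1+\delta},\qquad C/2\le\gamma\le C,\qquad w_j=\gamma\bar g_j,\qquad \Pi g_j=a_km_{kj}\text{ on }S_k .
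$$
Write $\bar\tau=(1+|\alpha|)\tau$. Let $\epsilon$ be a sufficiently large absolute multiple of $\epsilon_0$.

**Step 1: the assignment is stable.** On $[0,1]$ we have $\psi=1+O(\bar\tau)$. The first derivatives of $\psi$ and $\log\psi$ equal $\tau(1+O(\bar\tau))$. Their second and third derivatives are $O(\tau\bar\tau)$. Differentiation gives
$$
\frac{1}{2\mu(x)}\frac{\partial I_{\rm sym}}{\partial g_j(x)}=\sum_y\Big[P(x,y)\frac{\psi'(s)}{\psi(s)}-\mu(y)\frac{\psi'(s)}2\Big(\frac1{N(x)}+\frac1{N(y)}\Big)\Big]g_j(y),\tag{7}
$$
where $s=s(x,y)$ and $P(x,y)=\Pr(X'=y\mid X=x)$. Thus $G_0=0$, and $G_j=2\mu\,(f_j-\kappa g_j)$ for $j\ge1$, where pointwise
$$
f_j=(1+O(\bar\tau))\,Pg_j-w_j+b+O(\bar\tau)\,w_j/\gamma .\tag{8}
$$
Both $Pg_j$ and the constant function $w_j/\gamma=\bar g_j$ have norm at most $\|g_j\|$. So
$$
\|\xi_j\|\le\big(\|P-\Pi\|+O(\bar\tau)\big)\|g_j\|\le\tfrac12\epsilon\kappa\|g_j\|.
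$$

Along a direction $D$, the second derivative of $s(x,y)$ is $2\sum_{j\ge1}D_j(x)D_j(y)$. The square of its first derivative is at most $2\sum_{j\ge1}(D_j(x)^2+D_j(y)^2)$. The bounds on $\psi$ therefore give
$$
\frac\gamma2\nabla^2J[D]=\sum_{j\ge1}\Big[\langle D_j,PD_j\rangle-\langle1,D_j\rangle^2-\kappa\|D_j\|^2\Big]+O(\bar\tau)\sum_{j\ge1}\|D_j\|^2 .
$$
This is at least the left side of (S3). By Lemma 1, a second-order point is therefore stable, with $\nu=\bar G/(2\mu)$.

For part 2), replace $g$ by the assignment $\tilde g$ of Lemma 1. Since $n\le1/\mu_{\min}$ and $\gamma\le L\le1/b$, the bound $B$ is polynomial in $1/(b\mu_{\min})$. For large $c_0$, (S3) still holds.

Set $\nu=0$ where $\tilde g_0>0$, and $\nu=(\bar G/(2\mu))_+$ elsewhere. Then (S1) holds after changing each $f_j$ by at most $b^5$ pointwise. If $w_j\ge b/2$, then $\|g_j\|\ge b/(2\sqrt\gamma)$. The change then has norm at most $2b^3\|g_j\|$, so (S2) holds.

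The set $\hat S_k\triangle S_k$ is contained in $\{\tilde g_k\ne1_{S_k}\}$. It thus suffices to prove the bound in part 1) for a stable assignment that satisfies Eq. (8) up to $b^5$. For such an assignment, $f_j=Pg_j-w_j+O(\epsilon)$ pointwise. A found label has $1/4\le w_k\le2$, and $f_k>0$ on its support. Hence
$$
Pg_k\ge1/8\quad\text{wherever }g_k>0\qquad(k\text{ found}).\tag{9}
$$

**Step 2: no cluster is captured.** Let $\ell(x)$ be the probability that $X'$ lies outside the cluster of $x$, given $X=x$. Then $\langle1_{S_l},\ell\rangle\le\beta|S_l|$ for all $l$.

Let $k$ be found, $l\ne k$, and $r=g_k1_{S_l}$. On $S_l$,
$$
Pg_k\le\ell+\Pi r+(P-\Pi)r .
$$
By Lemma 2, $\Pi r\le2m_{lk}=O(\epsilon)$. Also $\|r\|^2\le m_{lk}$. Integrating against $r$ and using Eq. (9) gives $m_{lk}/8\le\langle r,\ell\rangle+O(\epsilon)m_{lk}$. Since $\sum_kg_k\le1$, summing gives
$$
\sum_{k\ {\rm found},\,k\ne l}m_{lk}\le16\beta|S_l| .
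$$
As $128\beta<1$, Lemma 4 shows that no cluster is captured. It follows that $h_l\le16\beta|S_l|$ for every $l$.

**Step 3: no cluster is missed.** Suppose otherwise, and take the label $j$ of Lemma 5. Since $Pg_j\ge0$, Eq. (8) gives
$$
f_j\ge b-w_j-O(\bar\tau)\,w_j/\gamma-b^5\quad\text{everywhere}.
$$
If $w_j<b/2$, the right side is positive. If $w_j\ge b/2$, then (S2) and Lemma 5 give $b-w_j\ge w_j/\gamma$. The right side is then at least $b/(4\gamma)-b^5>0$. Both cases contradict the existence of a point with $f_j\le0$.

**Step 4: the error is $O(\beta)$.** All clusters are now found. Let $Z=\{x\in S_k:g_k(x)<1\}$. By Lemma 3 and Step 2, $|Z|=O(\epsilon)$.

For $x\in S_k$, put $\chi=\ell(x)+P1_Z(x)$. Then $Pg_k(x)\ge1-\chi$, and $Pg_j(x)\le\chi$ for $j\ne k$. Moreover $w_k\le|S_k|+O(\epsilon)\le1-2\delta/3+O(\epsilon)$. If $\chi\le\delta/4$, then
$$
f_k(x)-\kappa\ge\tfrac{5\delta}{12}-O(\epsilon)>\tfrac\delta4+O(\epsilon)\ge\max\big\{0,\max_{j\ne k}f_j(x)\big\}.
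$$
By (S1), this forces $g_k(x)=1$.

Hence $\chi>\delta/4$ on $Z$. Since $\Pi1_Z\le\delta/12$, each point of $Z$ has $\ell>\delta/12$ or $(P-\Pi)1_Z>\delta/12$. The inequalities of Markov and Chebyshev give
$$
|Z|\le12\beta|S_k|/\delta+O(\epsilon^2)|Z|,\qquad\text{so}\qquad|Z|\le24\beta|S_k|/\delta .
$$

Finally, let $Z'=\{x\notin S_k:g_k(x)>0\}$ and $r=g_k1_{Z'}$. By Eq. (9), $P1_{S_k}+\Pi r+(P-\Pi)r\ge1/8$ on $Z'$. By Lemma 2, $\Pi r\le1/24$. By exchangeability, the integral of $P1_{S_k}$ outside $S_k$ is at most $\beta|S_k|$. Since $\|r\|^2\le|Z'|$, the same two inequalities give
$$
|Z'|\le24\beta|S_k|+O(\epsilon^2)|Z'|,\qquad\text{so}\qquad|Z'|\le48\beta|S_k| .
$$
The set $\{g_k\ne1_{S_k}\}$ equals $Z\cup Z'$, which completes the proof. ∎

### A.4 Proofs of Proposition 1 and Remark 1

For Proposition 1, let $x$ have label $j$. Since $\bar g_j<1$ and $\psi(0)>0$,
$$
N(x)=\bar g_j+(1-\bar g_j)\psi(0)>\bar g_j .
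$$
For label $j$, Eq. (7) equals $\tau(1-\bar g_j/N(x))>0$. For any other label, its first term vanishes and its second term is nonpositive. Part 2) of Lemma 1 applies. ∎

For Remark 1, if $b=0$ then all $G_j$ vanish when every point abstains, and Lemma 1 applies.

For the second claim, take four points of equal mass, clusters $\{1,2\}$ and $\{3,4\}$, $L=2$ and $\gamma=4/3$. Let $P=(1-\eta)\Pi+\eta I$, so that $\|P-\Pi\|=\eta$. Give points 1 and 2 the labels 1 and 2, and let the other points abstain. Then $w_1=w_2=1/3$.

By Eq. (8), at points 1 and 2 we have $f_j=1/6\pm\eta/2+b+O(\bar\tau)$, with the plus sign for the point's own label. At points 3 and 4 we have $f_j=-1/3+b+O(\bar\tau)<0$. So the inequalities of Lemma 1 are strict once $\eta-\kappa$ exceeds a constant multiple of $\bar\tau$. ∎

### A.5 Proof of Theorem 2

Take $m$ points of equal mass and a partition $\mathcal S$ with ideal operator $\Pi$. Let $J_\Pi$ and $J_I$ denote the objective for $P=\Pi$ and for $P=I$.

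If $g$ is constant on the blocks of $\mathcal S$, then $(g(X),g(X'))$ has the same law in both cases. So $J_\Pi(g)=J_I(g)$. Both functions are also invariant under permutations of points within a block.

At a block-constant assignment, the derivative for moving one point toward a label is therefore the derivative for moving its whole block, divided by the block size. This number is the same for $J_\Pi$ and $J_I$.

Let $g^*$ be a one-hot, block-constant maximizer of $J_\Pi$. By Lemma 1, $g^*$ is a second-order point of $J_I$. If it is nondegenerate, the derivatives stay negative for $P$ near $I$, so it is a strict local maximizer for all such $P$.

1) Let $\mathcal S$ consist of $\{1,2\}$ and $m-2$ singletons. If the conclusion of Theorem 1 held, a maximizer $g^*$ of $J_\Pi$ would be one-hot with $g^*(1)=g^*(2)$. But $P=I$ is the ideal operator for the partition into $m$ singletons, whose volumes are also admissible. For that partition, $g^*$ is a second-order point that merges two clusters. This is a contradiction.

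2) Let $m=4$ and $\mathcal S=\{\{1,3\},\{2,4\}\}$. Let $\Pi'$ be ideal for $\{\{1,2\},\{3,4\}\}$, and take $P=(1-\eta)I+\eta\Pi'$ with small $\eta>0$. Its components are $\{1,2\}$ and $\{3,4\}$. The assignment $g^*$ is a strict local maximizer that cuts both. ∎

## B Proofs for Section 4

### B.1 Proof of Corollary 1

Work in $L^2(\mu)$. Let $(X_0,X_1)$ be one stationary step of the walk. If $f$ is constant on clusters, only crossing steps contribute to its energy, so
$$
\langle f,(I-Q)f\rangle=\tfrac12\mathbb E\big(f(X_0)-f(X_1)\big)^2\le2\phi\|f\|^2 .
$$
Hence the first $C$ eigenvalues of $I-Q$ are at most $2\phi$.

Let $\Pi'$ project onto the corresponding eigenvectors. The same inequality gives $\|(I-\Pi')\Pi\|^2\le2\phi/\lambda$. Orthogonal projections of equal rank satisfy $\|\Pi'-\Pi\|=\|(I-\Pi')\Pi\|$. Therefore
$$
\|P-\Pi\|\le\sqrt{2\phi/\lambda}+\max\{2t\phi,e^{-t\lambda}\}\le\frac{\sqrt2}{c_1}+\max\Big\{\frac2{c_1},e^{-c_1}\Big\}.
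$$
This is at most $\epsilon_0^2$ for large $c_1$. Finally, $I-P\preceq t(I-Q)$, and testing on $1_{S_k}$ gives $\beta\le t\phi$. ∎

### B.2 Proof of Theorem 3

Use the counting measure, $a_k=3/2$ and $\delta=1/2$. We have $\mathbb EA=\frac32\sum_k1_{S_k}1_{S_k}^\top$. Put $W=A-\mathbb EA$.

**Step 1: two probabilistic estimates.** We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let a symmetric $n\times n$ matrix have independent centered entries bounded by one, and let the variances in each row sum to at most $\sigma^2$. Then its norm exceeds $c\sigma+z$ with probability at most $ne^{-z^2/c}$, for an absolute constant $c$.

Apply this to $\mathsf A-\mathbb E\mathsf A$ with $\sigma^2=pn^*+qn$. For large $c_2$, with probability at least $1-1/n$,
$$
\|W\|\le\epsilon^2n_*=\epsilon\kappa .
$$

Next, let $\mathcal B$ be the set of points $x$ with $|W1_{S_k}(x)|>n_k/32$ for some $k$. Bernstein's inequality gives $\mathbb E|\mathcal B|\le2nCe^{-3\Lambda/c_3}$ for an absolute constant $c_3$. Since $2\le C\le n/n_*$, this is at most $\frac12ne^{-2\Lambda/c_3}$ for large $c_2$. By Markov's inequality, with probability at least $1-e^{-\Lambda/c_3}$,
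$$
|\mathcal B|\le\tfrac12ne^{-\Lambda/c_3}\le\epsilon n_* .
$$

Assume that both events hold. By Lemma 1, every second-order point is stable, with $f_j=Ag_j-w_j+b$ and $\xi_j=Wg_j$. Here the bound in (S2) holds for every label.

**Step 2: locating the errors.** Let $Z$ be the set of points at which $g_k\ne1_{S_k}$ for some found $k$. Then $\sum_{k\ \rm found}\|g_k-1_{S_k}\|^2\le2|Z|$.

Let $Y$ be the union of $\mathcal B$ and the points at which $|W(g_k-1_{S_k})|>n_*/32$ for some found $k$. By Chebyshev's inequality,
$$
|Y|\le|\mathcal B|+O(\epsilon^4)|Z| .\tag{10}
$$
Outside $Y$, every found label satisfies $|\xi_k|\le n_k/16\le w_k/8$. Thus $N_k\subseteq Y$. By Lemma 2, $f_k<0$ outside $S_k\cup Y$, so $g_k=0$ there. By Lemma 4, the captured clusters contain at most $8|Y|$ points.

Let $M$ be the total mass of the labels $j\ge1$ that are not found. Each is dormant or has a captured home, so $M\le16|Y|+O(\kappa)$.

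A point $x\in Z\setminus Y$ lies in a found cluster $S_k$ and has $g_k(x)<1$. By Lemma 3, $\nu(x)\ge n_*/32$, so $g_0(x)=0$. Hence some label $j$ that is not found is positive at $x$, and $f_j(x)>\nu(x)$. For this label $u_{kj}\le O(\kappa)$, so $\xi_j(x)\ge n_*/64$. Since $\|g_j\|^2\le w_j$, Chebyshev's inequality gives $|Z\setminus Y|=O(\epsilon^4)M$. With Eq. (10),
$$
|Z|\le|\mathcal B|+O(\epsilon^4)\big(|Z|+M\big).\tag{11}
$$

**Step 3: all clusters are found.** Eqs. (10) and (11), together with the bound on $M$, give $|Y|=O(\epsilon n_*)$. Thus $8|Y|<n_*$, and no cluster is captured. By Lemma 5, the missed clusters contain at most $8\epsilon^2|Y|<n_*$ points, so none is missed.

Outside $Z$, the assignment is now the correct one-hot vector. Hence $M\le|Z|$, and Eq. (11) gives $|Z|\le2|\mathcal B|\le ne^{-\Lambda/c_3}$. ∎
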